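# On the Optimal Policies of Robust Arm-Acquiring Bandits: Every State-by-State Retirement Rule on a Finite Window Occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the arm-acquiring bandit problem, a player operates one project at each stage while new projects arrive, and an index policy is optimal. In the robust version, nature may distort the model at a relative entropy cost. Yu stated that an optimal policy can still retire state by state, and conjectured that an index also determines which state to play.

We show that, on a finite window of state vectors, state-by-state retirement is the only restriction on optimal play. Fix the discount factor, the penalty parameter, and any arrival law under which some state arrives with probability strictly between 0 and 1. Then every state-by-state retirement rule on the window is uniquely optimal for suitable deterministic projects, whose length grows with the window. If nature cannot distort the arrivals, one arriving state is given a random transition. This disproves the conjecture. For all other arrival laws, the index policy is optimal whenever the states that never arrive move deterministically. We also extend the construction to tax problems with nearly saturated arrivals, and to robust bandits with random transitions and no arrivals.

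## 1 Introduction

### 1.1 Multi-armed and Arm-Acquiring Bandit Problems

In the multi-armed bandit problem, one of several projects is operated at each stage. It pays a reward and changes state, while the others stay frozen. Gittins [7] showed that the expected discounted reward is maximized by always operating a project of largest index. Whittle [13] proved this through an option to retire for a lump sum $M$: the index of a state is the least $M$ at which a player holding one project in that state is willing to retire. In [14] he extended the theorem to the *arm-acquiring* problem, where new projects arrive in independent, identically distributed batches.

In these problems the index answers two questions: when to retire, and what to play until then.

### 1.2 Robust Bandit Problems

Caro and Das Gupta [2] and Kim and Lim [9] let an adversary, nature, alter the transition probabilities. Indices still answer the first question, but the index policy can be suboptimal. Cohen and Treetanthiploet [3] recover an index theorem under a relaxed notion of optimality.

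Yu [15] combined robustness with arrivals. Three statements of that paper concern us.

- There is an optimal *state-by-state retirement* (SSR) policy (Theorem 4.1 there).
- In the related tax problem, an index policy is optimal if every state arrives at every stage (Theorem 5.1 there).
- A state-based index policy is conjectured to be optimal in general (Conjecture 5.2 there).

The known counterexamples show that a particular index can fail. They leave room for weaker structure, such as indices that depend on the number of projects in a state, monotone switching curves, or consistent pairwise comparisons.

### 1.3 Results

We show that no such structure holds in general. Consider the *window* of state vectors with at most $N$ projects in each of $k$ given states.

1. A rule on the window is the unique optimal rule of some instance if and only if it is of SSR type (Corollary 4.3). More precisely, the loss caused by every action at every vector of the window can be prescribed exactly, provided the losses are small. The order of the indices can be prescribed independently (Theorem 4.2).
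2. This holds for every discount factor, every penalty parameter, and every arrival law under which some state arrives with probability in $(0,1)$. The states that never arrive move deterministically. Under that restriction, the index policy is optimal for every other arrival law (Theorem 4.5).
3. The construction uses about one state per prescribed loss. Among instances with rational transition probabilities, this is asymptotically optimal as $k\to\infty$ (Proposition 4.6).
4. Small losses can also be prescribed in tax problems where every state arrives at each stage with probability at least $1-\beta$, for any $\beta>0$ (Theorem 5.1). With random transitions, they can be prescribed in the model of [9], which has no arrivals (Theorem 5.2).

These results concern exact optimality. The instance depends on the window, and we give no lower bound on the losses relative to the rewards.

The statement is modeled on the Sonnenschein–Mantel–Debreu theorem [5] and on the indeterminacy theorem of Boldrin and Montrucchio [1] for optimal growth. The proof turns the bandit into a problem of ordering compositions of real maps, a problem studied by Kawase, Makino and Seimi [8]. There the maps are part of the input. Here they must all be built from translates of one map, which is dictated by the arrival law. The main step is to show that discounting forces this map to be flexible enough.

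## 2 Formulation

### 2.1 The Robust Arm-Acquiring Bandit Problem

Let $\mathbb X$ be a finite set of states. The state vector $n\in\mathbb N^{\mathbb X}$ counts the projects in each state. Write $e(u)$ for the unit vectors, $|n|=\sum_u n(u)$, and $\mathbb U(n)=\{u:n(u)>0\}$.

Playing $u\in\mathbb U(n)$ earns $r(u)$ and leads to $n-e(u)+e(u')+w$. Nominally, $u'$ has law $\kappa^u$, and the arrival vector $w$ is independent of it with law $q$. The discount factor is $\alpha\in(0,1)$.

Nature pays $\theta>0$ times the relative entropy $I$ of its distortion. For a law $p$ and a bounded function $Z$, the variational formula for relative entropy gives

$$
C_p[Z]:=\inf_{\nu\ll p}\{\mathbb E_\nu Z+\theta I(\nu\|p)\}=-\theta\log\mathbb E_p\,e^{-Z/\theta}. \tag{2.1}
$$

In Section 2.2 of [15], nature distorts only $\kappa^u$. In equations (3.2) and (3.14) there, it distorts the joint law of $(u',w)$. All our results hold for both versions. We set

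$$
\mathcal A=\mathbb E_q\quad\text{(trusted arrivals)}\qquad\text{or}\qquad \mathcal A=C_q\quad\text{(ambiguous arrivals)}.
$$

With retirement reward $M$, the value function solves

$$
V(n)=\max\Big\{M,\max_{u\in\mathbb U(n)}F^u(n)\Big\}, \tag{2.2}
$$

$$
F^u(n)=r(u)+C_{\kappa^u}\Big[\mathcal A\big[\alpha V(n-e(u)+e(u')+w)\big]\Big]. \tag{2.3}
$$

In particular, $V(0)=M$. The operators $C_p$ and $\mathcal A$ are monotone, concave, and commute with the addition of constants. Hence (2.2) has a unique bounded solution, by contraction. An action is *optimal* at $n$ if it attains the maximum. In the problem *without retirement*, $M$ is deleted from (2.2) and $n\neq0$.

We write $V(n,M)$ and $F^u(n,M)$ when $M$ varies. The *index* of a state is

$$
g(u)=\inf\{M:V(e(u),M)=M\}. \tag{2.4}
$$

The *state-based Gittins policy* plays an available state of largest index if that index exceeds $M$, and retires otherwise.

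The penalty parameter may depend on the state in [15]. Our examples need only one value of $\theta$. Lemma 3.1, Proposition 4.1 and Theorem 4.5 hold for state-dependent parameters with the same proofs.

### 2.2 Rules and Loss Tables

Fix $k,N\ge1$ and states labeled $1,\dots,k$. The *window* $\Lambda=\{0,\dots,N\}^k\setminus\{0\}$ is regarded as a set of state vectors whose other coordinates are zero.

**Definition 2.1.** A *rule* assigns to each $n\in\Lambda$ an action $d(n)\in\mathbb U(n)\cup\{\text{retire}\}$. It is of *SSR type* if there is a set $R\subseteq\{1,\dots,k\}$ such that, writing $n^+$ for $n$ with its coordinates in $R$ set to zero,

1. $d(n)=\text{retire}$ if $n^+=0$, and
2. $d(n)=d(n^+)\ne\text{retire}$ if $n^+\neq0$.

Thus retired states are ignored. Nothing is required of the choice among the other states.

**Definition 2.2.** A *loss table* is a family $\Delta(n,u)\ge0$, for $n\in\Lambda$ and $u\in\mathbb U(n)$, such that $\min_u\Delta(n,u)=0$ for each $n$. An instance *has the table* $\Delta$ if $V(n)-F^u(n)=\Delta(n,u)$ for all these pairs.

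## 3 Properties of the Value Function

The first lemma holds for every instance. It adapts the argument behind the retirement results of [11], [9] and [15].

**Lemma 3.1.** *For all state vectors $n,m$,*

$$
V(n)\le V(n+m)\le V(n)+V(m)-M. \tag{3.1}
$$

*Moreover, $V(n,M)$ is nondecreasing and 1-Lipschitz in $M$, each $g(u)$ is finite, and $V(e(u),M)=M$ if and only if $g(u)\le M$.*

*Proof.* Value iteration from $V_0\equiv M$ increases to $V$. It preserves monotonicity in $n$, and also monotonicity and the Lipschitz bound in $M$.

Suppose $V_i$ satisfies the second inequality of (3.1). At the next iteration, playing $u\in\mathbb U(n)$ at $n+m$ is worth at most

$$V_{i+1}(n)+\alpha(V_i(m)-M)\le V_{i+1}(n)+V_{i+1}(m)-M.$$

The case $u\in\mathbb U(m)$ is symmetric, and retirement obeys the same bound. This proves (3.1).

Finally, $V(e(u),M)-M$ is continuous and nonincreasing in $M$. It is positive for $M<\min r/(1-\alpha)$ and zero for $M\ge\max r/(1-\alpha)$. □

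In our examples the useful arrivals are *jobs*, which pay 1 each time they are played. We first compute the effect of clearing them.

Let $J\in\mathbb N\cup\{\infty\}$ be a function of $w$, representing the number of arriving jobs. The value $\infty$ is used only in Section 5.1. Let $\xi$ indicate that a job survives a play. We take $\xi\equiv0$ for ambiguous arrivals, and $\xi$ uniform on $\{0,1\}$ for trusted arrivals. Put $B=1/(1-\alpha)$. For $v\in\mathbb R$, let $(Y_j(v))_{0\le j\le\infty}$ be the unique bounded solution of

$$
Y_0=v,\qquad Y_j=1+C_\xi\big[\mathcal A[\alpha Y_{j-1+\xi+J}]\big]\quad(j\ge1). \tag{3.2}
$$

Note that $Y_\infty=B$. Define $\Phi(v)=\mathcal A[\alpha Y_J(v)]$.

**Lemma 3.2.**

1. *Each $Y_j$ is real analytic, concave and nondecreasing, with $Y_j'\le\alpha$ for $j\ge1$. Also $Y_{i+j}=Y_i\circ Y_j$.*
2. *If $v\le B$ and $j\ge1$, then $v\le1+\alpha v\le Y_j(v)\le B$.*
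3. *If $q(J=0)>0$ and $q(0<J<\infty)>0$, then $\Phi$ is real analytic, concave and not affine, and $0<\Phi'\le\alpha$.*

*Proof.* The right side of (3.2) is an analytic map $\mathbb R\times\ell^\infty\to\ell^\infty$. Indeed, it is composed of bounded affine maps, exponentials, and logarithms of sequences bounded away from zero. Its derivative in the second variable has norm at most $\alpha$. By the analytic implicit function theorem in Banach spaces [6, §15], the fixed point depends analytically on $v$. So does $\Phi$.

Iterating (3.2) from zero gives concavity, monotonicity and the derivative bound. The sequence $(Y_{i+j}(v))_i$ solves (3.2) with $Y_j(v)$ in place of $v$, which gives the composition law. For (2), the iteration maps sequences with values in $[v,B]$ to sequences with values in $[1+\alpha v,B]$.

For (3), differentiating (2.1) with respect to a parameter gives

$$
C_p[Z]'=\tilde{\mathbb E}Z',\qquad C_p[Z]''=\tilde{\mathbb E}Z''-\widetilde{\operatorname{Var}}(Z')/\theta, \tag{3.3}
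$$

where the tilde refers to the law proportional to $e^{-Z/\theta}p$. In both versions, $\Phi'$ is therefore $\alpha$ times an average of the $Y_j'$, with positive weight on $Y_0'=1$. Thus $0<\Phi'\le\alpha$. Concavity is inherited from $\mathcal A$ and the $Y_j$.

For ambiguous arrivals, $Y_J'$ is not constant, so (3.3) gives $\Phi''<0$.

For trusted arrivals, the composition law gives $Y_j=1+C_\xi[\Phi(Y_{j-1+\xi})]$. In particular $Y_1'>0$. At $v=B$ we have $Y_j=B$ and $Y_j'=Y_1'(B)^j$ for finite $j$, with $0<Y_1'(B)<1$. The two values of $\xi$ thus give different derivatives, and (3.3) yields $Y_j''(B)<0$ for $1\le j<\infty$. Hence $\Phi''(B)<0$. □

We now describe the instances. Let $q$ be an arrival law on a set $\mathbb X_0$ of states, with $0<q(w(x)=0)<1$ for some $x\in\mathbb X_0$. Take $J=w(x)$ and put

$$
f=\Phi-\Phi(0),\qquad \eta=\frac{1-\alpha}{7},\qquad L=N(N+1)^{k-1}+1 .
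$$

Given $M\in[-\eta,\eta]$ and vectors $a^1,\dots,a^k\in\mathbb R^L$, add to $\mathbb X_0$ a state $\dagger$ and states $(u,i)$ for $1\le u\le k$ and $1\le i\le L$. We identify $(u,1)$ with $u$.

- The job state $x$ has reward 1. It stays at $x$ if $\xi=1$, and moves to $\dagger$ otherwise.
- The *step* $(u,i)$ has reward $a^u_i-\Phi(0)$; we call $a_i^u$ its *offset*. It moves to $(u,i+1)$, or to $\dagger$ if $i=L$.
- The *idle* states are $\dagger$ and those of $\mathbb X_0\setminus\{x\}$. They have reward $M-\Phi(M)$ and move to $\dagger$.

A *schedule* from $n$ is a feasible finite sequence of steps of the projects in $n$, possibly empty. Write $f_b=b+f$. If the successive offsets of a schedule are $b_1,\dots,b_m$, its *value* at $M'$ is $f_{b_1}\circ\dots\circ f_{b_m}(M')$. Let $W(n,M')$ be the largest such value.

**Lemma 3.3.** *Suppose all offsets have absolute value at most $(1-\alpha)\eta$, and let $M\le M'\le\eta$. If $n$ contains no job, then*

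$$
V(n+je(x),M')=Y_j(W(n,M'))\qquad(j\in\mathbb N). \tag{3.4}
$$

*For a step $u\in\mathbb U(n)$, $F^u(n,M')$ is the largest value of a schedule that begins with $u$.*

*Proof.* We check that the right side of (3.4) solves (2.2). Suppress $M'$ in $W$ and write $y=Y_j(W(n))$. Since $|f(v)|\le\alpha|v|$, we have $|W|\le\eta$. Lemma 3.2 gives $y\ge W(n)\ge M'$.

Playing a job returns exactly $y$, by (3.2). Playing an idle state returns $M-\Phi(M)+\Phi(y)$. This is at most $y$, because $v-\Phi(v)$ is increasing. Playing a step with offset $b$, which changes $n$ to $n'$, returns

$$
b-\Phi(0)+\mathcal A[\alpha Y_{j+J}(W(n'))]=b+f\big(Y_j(W(n'))\big). \tag{3.5}
$$

For $j=0$, the maximum of $M'$ and these quantities is $W(n)$, by definition.

For $j\ge1$, we have $y\ge1-\eta\ge1/2$ and $0\le Y_j(W(n'))\le y+2\eta$. So (3.5) is at most $\alpha y+3\eta$, which is less than $y$. This proves (3.4). The last assertion is (3.5) with $j=0$. □

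Running a whole project with offsets $a\in\mathbb R^L$ applies the map

$$G_a=f_{a_1}\circ\dots\circ f_{a_L}.$$

We shall perturb the project $a^*=(-c,0,\dots,0)$, where $c=(1-\alpha)\eta/2$. Its map is $G=f^L-c$, with powers denoting iterates. The fixed point $z$ of $G$ lies in $[-\eta/2,0)$.

We need Koenigs' linearization theorem [10, Theorem 8.2] in the following form. *If $h:\mathbb R\to\mathbb R$ is analytic, $0<h'\le\alpha$ and $h(v_0)=v_0$, then there is an analytic $\sigma:\mathbb R\to\mathbb R$ with*

$$
\sigma(v_0)=0,\qquad\sigma'>0,\qquad \sigma\circ h=h'(v_0)\,\sigma. \tag{3.6}
$$

The theorem gives $\sigma$ near $v_0$, and the formula $\sigma=h'(v_0)^{-i}\,\sigma\circ h^i$ extends it to $\mathbb R$.

**Lemma 3.4.** *The functions $\psi_i=\partial G_a/\partial a_i|_{a=a^*}$, $1\le i\le L$, are linearly independent, and $\psi_1\equiv1$.*

*Proof.* By the chain rule, $\psi_i=(f^L)'/(f^{L-i+1})'$. It suffices to show that the functions $1/(f^i)'$, $1\le i\le L$, are independent.

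Apply (3.6) to $f$ at $0$. Put $\lambda=f'(0)$ and $H=\sigma'\circ\sigma^{-1}$, a positive analytic function on the interval $\sigma(\mathbb R)$. Differentiating $\sigma\circ f^i=\lambda^i\sigma$ gives

$$
\frac1{(f^i)'(v)}=\frac{\lambda^{-i}H(\lambda^i\zeta)}{H(\zeta)},\qquad\zeta=\sigma(v).
$$

Suppose $\sum_i c_i/(f^i)'=0$, where the polynomial $P(s)=\sum_i c_is^i$ is nonzero. Expanding $H(\zeta)=\sum_l h_l\zeta^l$ at zero, we get $h_lP(\lambda^{l-1})=0$ for every $l$. As $P$ has finitely many roots, $H$ is a polynomial.

By concavity $f(v)\le\lambda v$, so $f(v)\to-\infty$ as $v\to-\infty$. The negative limit $\ell=\lim_{v\to-\infty}\sigma(v)$ thus satisfies $\ell=\lambda\ell$, and so $\ell=-\infty$. Since $(\sigma^{-1})'=1/H$, for $v<0$ we have

$$
(1-\alpha)|v|\le f(v)-v=\int_{\sigma(v)}^{\lambda\sigma(v)}\frac{d\zeta}{H(\zeta)} .
$$

If $H$ had degree at least one, the integral would stay bounded as $v\to-\infty$. Hence $H$ is constant. Then $\sigma$ and $f$ are linear, contradicting Lemma 3.2(3). □

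**Lemma 3.5.** *There is $M\in[-\eta,z)$ with the following property. Every nonzero linear combination of the $\psi_i$ that vanishes at $z$ has at most $L-2$ zeros in $[M,z)$, counted with multiplicity.*

*Proof.* By Lemma 3.4, these combinations form a space of dimension $L-1$. We use a standard fact about Chebyshev systems. In an $m$-dimensional space of functions analytic near $z$, every nonzero member has at most $m-1$ zeros on a common short interval to the left of $z$.

To prove it, choose a nonzero member $\varphi$ with the least order of vanishing at $z$. It has no zeros on a short such interval, which settles $m=1$. The quotients $\psi/\varphi$ are analytic near $z$, and their derivatives form a space of dimension $m-1$. Induction and Rolle's theorem finish the proof. □

Fix this $M$ from now on. The setup cost $c$ serves to prevent interruptions.

**Lemma 3.6.** *There is an open neighborhood $\mathcal N$ of $a^*$ such that, if $a^1,\dots,a^k\in\mathcal N$, then Lemma 3.3 applies and*

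$$
F^u(n)=G_{a^u}\big(V(n-e(u))\big),\qquad V(n)=\max_{u\in\mathbb U(n)}F^u(n) \tag{3.7}
$$

*for all $n\in\Lambda$ and $u\in\mathbb U(n)$.*

*Proof.* Call a schedule *serial* if it completes all projects, one after another.

First let every $a^u$ equal $a^*$. Code a schedule by a word, writing $\mathsf s$ for a first step, with map $f-c$, and $\mathsf o$ for any other step, with map $f$. Such a word has at most $|n|$ letters $\mathsf s$, and every prefix satisfies $\#\mathsf o\le(L-1)\#\mathsf s$. Take a word of largest value among all words with these two properties.

All the maps are strictly increasing, and $f(M)>M$ and $G(M)>M$. So neither $\mathsf o$ nor $\mathsf{so}^{L-1}$ can be appended. The word therefore has $|n|$ letters $\mathsf s$ and $(L-1)|n|$ letters $\mathsf o$.

Suppose it differs from $(\mathsf{so}^{L-1})^{|n|}$. At the first difference it has $\mathsf s$ in place of $\mathsf o$. Exchange the next $\mathsf o$ with the $\mathsf s$ just before it. This preserves both properties. It also increases the value strictly, because $f(y-c)>f(y)-c$, which is a contradiction.

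The only maximizing word is thus $(\mathsf{so}^{L-1})^{|n|}$, which codes exactly the serial schedules. There are finitely many schedules from vectors in $\Lambda$. Hence every serial schedule still beats every nonserial one from the same vector when the $a^u$ are near $a^*$. Each $u\in\mathbb U(n)$ begins some serial schedule, so Lemma 3.3 gives (3.7). □

## 4 State-by-state Retirement Policies

We first record the retirement theorem of [15] in the form that we need, with an index that does not depend on the counts.

**Proposition 4.1.** *In any instance, let $R=\{u:g(u)\le M\}$, and let $n^+$ be $n$ with its coordinates in $R$ set to zero. Then $V(n)=V(n^+)$, and retirement is optimal if and only if $n^+=0$. If $n^+\ne0$, the optimal actions at $n$ and at $n^+$ coincide.*

*Proof.* By Lemma 3.1, adding a project in $R$ does not change $V$, while $V(n)>M$ if $n^+\neq0$. It follows that $F^u(n)=F^u(n^+)$ for $u\in\mathbb U(n^+)$. If $n^+\ne0$ and $u\in\mathbb U(n)\cap R$, then (3.1) gives

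$$
F^u(n)\le F^u(e(u))+\alpha\big(V(n-e(u))-M\big)\le M+\alpha(V(n)-M)<V(n).\qquad\square
$$

Our main result supplies the converse.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$, $\theta>0$, $k,N\ge1$, and an arrival law $q$ on a finite set $\mathbb X_0$ with $0<q(w(x)=0)<1$ for some $x\in\mathbb X_0$. Let $L=N(N+1)^{k-1}+1$. There are numbers $M<z$ and $\varepsilon>0$ with the following property.*

*Let $\Delta$ be any loss table with entries at most $\varepsilon$, and let $\gamma_1,\dots,\gamma_k\in[z-\varepsilon,z+\varepsilon]$. One can add $kL+1$ states that never arrive, including $1,\dots,k$, and choose rewards and transitions for all states, so that*

$$
V(n)-F^u(n)=\Delta(n,u)\quad(n\in\Lambda,\ u\in\mathbb U(n)),\qquad g(u)=\gamma_u\quad(1\le u\le k).
$$

*All transitions are deterministic, except that of $x$ when arrivals are trusted. The instance has the same table without retirement.*

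*Proof.* We use the instances of Section 3. Shrink $\mathcal N$ so that $|a_i|<(1-\alpha)|z|/2$ for $a\in\mathcal N$ and $i\ge2$. Then

$$
f_{a_i}(M')>M'\qquad(i\ge2,\ M'\le z/2). \tag{4.1}
$$

*Step 1: all orders tie, but different vectors have different values.* Apply (3.6) to $G$ at $z$, and define the fractional iterates

$$
G^s=\sigma^{-1}\big(G'(z)^s\,\sigma(\cdot)\big),\qquad s\ge0.
$$

They fix $z$ and satisfy $G^s\circ G^{s'}=G^{s+s'}$. Moreover, $G^s(M)$ lies in $[M,z)$ and is strictly increasing in $s$. For $\delta$ near zero, put

$$
s_u=1+\delta(N+1)^{u-1},\qquad v(n)=G^{\sum_us_un(u)}(M).
$$

Then $v(0)=M$ and $G^{s_u}(v(n-e(u)))=v(n)$. For $0<\delta<(N+1)^{-k}$, the numbers $v(n)$, $n\in\Lambda\cup\{0\}$, are distinct, by uniqueness of expansions in base $N+1$.

Fix $u$. Exactly $L-1$ vectors $n\in\Lambda$ have $n(u)\ge1$. List the corresponding numbers $v(n-e(u))$ as $y_1(\delta),\dots,y_{L-1}(\delta)$, and put $y_L=z$. We want $G_a=G^{s_u}$ at these $L$ nodes. Some nodes may merge at $\delta=0$, so we use the divided differences

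$$
\Psi_i(a,\delta)=(G_a-G^{s_u})[y_1(\delta),\dots,y_i(\delta)],\qquad1\le i\le L. \tag{4.2}
$$

We use two standard facts [4]. Divided differences of a smooth function depend smoothly on the nodes and on parameters, including where nodes coincide. Also, the differences on $y_1,\dots,y_i$ vanish for all $i\le L$ exactly when the function vanishes at all the nodes, counted with multiplicity.

We have $\Psi(a^*,0)=0$. A vector in the kernel of $\partial_a\Psi(a^*,0)$ gives a combination of the $\psi_i$ that vanishes at $z$ and has at least $L-1$ zeros in $[M,z)$, counted with multiplicity. By Lemmas 3.5 and 3.4, that vector is zero. The implicit function theorem gives solutions $\bar a^u(\delta)$ of $\Psi=0$ that tend to $a^*$ as $\delta\to0$.

Fix $\delta\in(0,(N+1)^{-k})$ so small that, for every $u$, we have $\bar a^u(\delta)\in\mathcal N$ and $\partial_a\Psi$ is invertible there. The nodes are now distinct. Hence the derivative of $a\mapsto(G_a(y_i))_{i\le L}$ at $\bar a^u(\delta)$ is also invertible.

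*Step 2: the losses.* For each $u$, consider the $L$ equations

$$
\begin{aligned}
G_a\big(v(n-e(u))\big)&=v(n)-\Delta(n,u)\qquad(n\in\Lambda,\ n(u)\ge1),\\
G_a(\gamma_u)&=\gamma_u .
\end{aligned} \tag{4.3}
$$

When $\Delta=0$ and $\gamma_u=z$, they are solved by $\bar a^u(\delta)$, with invertible derivative in $a$. By the implicit function theorem, there is $\varepsilon>0$ such that they have a solution $a^u\in\mathcal N$ for all the data in the statement. We also take $\varepsilon$ small enough that $M<z-\varepsilon$ and $z+\varepsilon<z/2$.

We show $V(n)=v(n)$ by induction on $|n|$, starting from $V(0)=M$. By (3.7), (4.3) and the induction hypothesis,

$$F^u(n)=v(n)-\Delta(n,u).$$

Since $\min_u\Delta(n,u)=0$, we get $V(n)=v(n)$. The instance therefore has the table $\Delta$.

*Step 3: the indices.* For $M\le M'\le z/2$, Lemma 3.3 and (4.1) give

$$V(e(u),M')=\max\{M',G_{a^u}(M')\}.$$

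The contraction $G_{a^u}$ has the fixed point $\gamma_u\in(M,z/2)$. So $g(u)=\gamma_u$ by Lemma 3.1.

*Step 4: removing retirement.* It suffices to show that some play attains $V$ at every nonzero vector. If a job is present, playing it does. If there is no job but there is an unfinished project, then $V>M$, by (4.1) or by $G_{a^u}(M)>M$. If only idle states are present, playing one returns $M-\Phi(M)+\Phi(M)=M=V$. □

**Remark.** These instances need both features of the model. If nature is removed, Whittle's index policy is optimal. If the arrivals are removed, every transition reachable from $\Lambda$ is deterministic, nature has no move, and Gittins' theorem applies.

**Corollary 4.3.** *A rule $d$ gives the only optimal action at every $n\in\Lambda$ in some instance if and only if it is of SSR type. The instance can be chosen with any $\alpha$, $\theta$ and $q$ allowed in Theorem 4.2, and with transitions as described there.*

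*Proof.* Necessity is Proposition 4.1.

For sufficiency, apply Theorem 4.2 to the states outside $R$. Take $\Delta(n,u)=0$ for $u=d(n)$ and $\Delta(n,u)=\varepsilon$ otherwise. If there are no such states, use one dummy state. Then add the states of $R$, each moving to $\dagger$ with reward $M-\Phi(M)-1$. They cannot be reached from the old states, so the old values are unchanged.

For $u\in R$ we have $F^u(e(u))=M-1$, and hence $g(u)\le M$. If $n^+=0$, every play is therefore worth $M-1$, so retirement is the only optimal action. If $n^+\ne0$, apply Proposition 4.1. □

**Corollary 4.4.** *Conjecture 5.2 of [15] is false. More precisely, the following hold for every $\alpha$, $\theta$ and $q$ allowed in Theorem 4.2.*

1. *For every window, there is an instance in which the state-based Gittins policy plays the strictly worst available state at every $n\in\Lambda$ with $|\mathbb U(n)|\ge2$.*
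2. *There is an instance in which no index policy with a fixed tie-breaking order is optimal. This holds even if the index of $u$ may depend on $n(u)$ and on whether other states are present, as in equation (4.1) of [15].*

*Proof.* For (1), take $\gamma_1>\dots>\gamma_k$ and $\Delta(n,u)=\varepsilon(\max\mathbb U(n)-u)/k$.

For (2), take $k=3$, $N=1$, and a rule that never retires, with $d(1,1,0)=1$ and $d(1,1,1)=2$. Any such index ranks states 1 and 2 in the same way at both vectors. □

The condition on $q$ in Theorem 4.2 cannot be weakened for instances of this kind.

**Theorem 4.5.** *Suppose that $q(w(u)=0)\in\{0,1\}$ for every state $u$, and that the states that never arrive have deterministic transitions. Then the state-based Gittins policy is optimal for every $M$.*

*Proof.* Let $g^*$ be the largest index of a state that arrives almost surely, with $g^*=-\infty$ if there is none.

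First let $M\ge g^*$. By Proposition 4.1, we may discard all projects outside $\mathbb H=\{u:g(u)>g^*\}$, including all arrivals. The states of $\mathbb H$ move deterministically. Thus $V(\cdot,M)$ is the value of a classical bandit on $\mathbb H$, in which a project is dropped when it leaves $\mathbb H$. This holds for all $M\ge g^*$, so $g$ is the classical index on $\mathbb H$. The claim follows from the Gittins index theorem with retirement [13].

Now let $M<g^*$, and let $s$ be an almost surely arriving state with $g(s)=g^*$. For $M'<g^*$ we have $F^s(e(s),M')=V(e(s),M')$. Continuity gives $F^s(e(s),g^*)=g^*$. By (3.1), $F^s(n,g^*)\ge g^*$ whenever $n(s)\ge1$.

The set of such vectors almost surely contains the successor of any vector. On this set $V(\cdot,g^*)$ therefore also solves (2.2) with reward $M$, and so equals $V(\cdot,M)$. Hence

$$
F^u(n,M)=F^u(n,g^*)\qquad\text{for all }n,\ u\in\mathbb U(n),\ M\le g^*. \tag{4.4}
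$$

If an available state has index above $g^*$, the first case and (4.4) show that a state of largest index is optimal.

Otherwise, Proposition 4.1 gives $F^u(n,g^*)=F^u(e(u),g^*)\le g^*$ for every available $u$. By (4.4), $V(e(u),M')=\max\{M',F^u(e(u),g^*)\}$ for all $M'\le g^*$. Thus $g(u)=F^u(e(u),g^*)=F^u(n,M)$, and the Gittins action again attains the maximum in (2.2). □

The instances of Theorem 4.2 have $kL+1+|\mathbb X_0|$ states. This is nearly the least possible number.

**Proposition 4.6.** *Fix $\alpha$, $\theta$, $q$ and $\varepsilon>0$. Suppose that every loss table with entries at most $\varepsilon$ belongs to an instance with at most $K$ states and rational transition probabilities. Then $K\ge(k-2)(L-1)$.*

*Proof.* Fix one zero entry for each $n$. The tables with these zeros form a cube of dimension

$$
k(L-1)-|\Lambda|\ge(k-2)(L-1)+1,
$$

since $(N+1)^k\le2(L-1)$. There are countably many choices of transitions. For each choice, the losses are a Lipschitz function of $(r,M)$, which has at most $K+1$ coordinates. The attainable tables therefore have Hausdorff dimension at most $K+1$. □

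## 5 Extensions and Conjecture

### 5.1 Tax Problem

In the tax problem, each project that is not played contributes $t(u)\le0$, according to its state $u$. Without retirement, the Bellman equation is

$$
T(n)=\max_{u\in\mathbb U(n)}\Big\{t\cdot n-t(u)+C_{\kappa^u}\big[\mathcal A[\alpha T(n-e(u)+e(u')+w)]\big]\Big\}. \tag{5.1}
$$

For bounded arrivals it has at most one solution of linear growth. Indeed, after $m$ iterations, two such solutions differ by $O(\alpha^m(|n|+m))$. The loss of an action is $T(n)$ minus its term in (5.1).

Let $\mathbf 1=\sum_ue(u)$. Theorem 5.1 of [15] gives an optimal index policy when $w\ge\mathbf 1$ almost surely. No probability smaller than one suffices.

**Theorem 5.1.** *Fix $\alpha,\theta,k,N$ and $\beta>0$. There is $\varepsilon>0$ such that every loss table with entries at most $\varepsilon$ belongs to a robust tax problem without retirement, with $t\le0$ and bounded arrivals, in which $w\ge\mathbf 1$ with nominal probability at least $1-\beta$.*

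*Proof.* We first build a bandit. Take the states $x$, $\dagger$ and $(u,i)$ of Section 3, and add an absorbing state $x_\infty$ with reward 1. Let $w$ equal $0$, $e(x)$ or $\mathbf 1$ with probabilities $\beta'/2$, $\beta'/2$ and $1-\beta'$. Set $J=0,1,\infty$ in these three cases.

Lemma 3.2 applies, and its part (2) shows that all rewards lie in $[-B,1]$. Hence $V=B=Y_\infty$ at every vector containing $x_\infty$, and playing $x_\infty$ attains this value. The proofs of Lemma 3.3 and Theorem 4.2 are unchanged at the other vectors. We obtain a bandit without retirement that has the given table. Adding $B$ to all rewards preserves the table and gives $0\le r\le B+1$.

We now convert this bandit into a tax problem, using a robust form of the equivalence in [12]. Let $\tau$ solve the contraction equation

$$
\tau(u)=-r(u)+\theta\log\mathbb E_{\kappa^u}e^{\alpha\tau(u')/\theta}.
$$

Then $-B(B+1)\le\tau\le0$. Define the tax problem by

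$$
t=(1-\alpha)\tau,\qquad\hat\kappa^u(u')\propto\kappa^u(u')e^{\alpha\tau(u')/\theta}.
$$

Take $\hat q=q$ for trusted arrivals, and $\hat q(w)\propto q(w)e^{\alpha\tau\cdot w/\theta}$ for ambiguous arrivals. There is a constant $b$ such that, for all bounded $Z$,

$$
C_{\hat\kappa^u}[\alpha\tau(u')+Z]=\tau(u)+r(u)+C_{\kappa^u}[Z],\qquad
\hat{\mathcal A}[\alpha\tau\cdot w+Z]=b+\mathcal A[Z].
$$

Substitute $T(n)=\tau\cdot n+bB+V(n)$ in (5.1). The term for $u$ becomes $\tau\cdot n+bB+F^u(n)$. So this $T$ is the solution, and the two problems have the same losses.

Finally, there are $kL+3$ states, whatever $\beta'$ is. Therefore

$$
\hat q(w\neq\mathbf 1)\le\beta'\exp\big((kL+3)B(B+1)/\theta\big).
$$

It suffices to choose $\beta'$ at the outset so that this is at most $\beta$. □

### 5.2 Problems without Arrivals

Random waiting times can take the place of arrivals.

**Theorem 5.2.** *For $w\equiv0$ and any $\alpha,\theta,k,N$, small losses and indices can be prescribed as in Theorem 4.2, using $2kL+1$ states and transition probabilities in $\{0,\tfrac12,1\}$.*

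*Proof.* Use the states $(u,i)$ and $\dagger$. After each step, insert a waiting state with reward 1. Each play of it leads, with probability $1/2$, to the next step, or to $\dagger$ after the last step.

Define $Y_j$ by (3.2) with $J\equiv0$ and $\xi$ uniform. The proof of Lemma 3.2 gives $Y_1'>0$ and $Y_1''(B)<0$. Thus $\alpha Y_1$ has all the properties listed in Lemma 3.2(3). Use it in place of $\Phi$ to define $f$ and the rewards of the steps, and put $r(\dagger)=(1-\alpha)M$.

Suppose $j$ projects are waiting, and let $n$ count each of them at the state it will enter next. We claim that the value is $y=Y_j(W(n,M'))$. Playing a waiting project returns $y$. Playing $\dagger$ returns $(1-\alpha)M+\alpha y\le y$. Playing a step with offset $b$ returns

$$
b-\alpha Y_1(0)+\alpha Y_{j+1}(W(n',M'))=b+f\big(Y_j(W(n',M'))\big),
$$

which is (3.5). The proof of Lemma 3.3 now establishes the claim, and the rest of the argument is unchanged. □

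For $N=1$, this says that every way of choosing one arm from each nonempty subset of $k$ arms is uniquely optimal for some robust bandit of the kind studied in [9].

### 5.3 Conjecture

The number of states in our examples grows with the window. Proposition 4.6 shows that, with rational transition probabilities, this is unavoidable when exact losses are prescribed. Its dimension count does not apply when only the optimal actions are prescribed. We expect that a fixed finite state space still imposes some restriction far from the origin.

**Conjecture 5.3.** *There is a rule on $\mathbb N^2\setminus\{0\}$ that never retires and is not the unique optimal rule of any robust arm-acquiring bandit with finitely many states and bounded arrivals.*

By Corollary 4.3, such a rule could not be excluded by examining finitely many state vectors.
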